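# Minimax-Optimal Judges for Fixed-Budget Agentic Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget agentic pure exploration, a black-box generator offers $N$ candidate actions per round, a judge executes one of them, and an $\epsilon$-optimal action must be recommended at the end. Suppose there are $M$ reward models with eluder dimension $d$, and each list contains a near-optimal action with probability at least $p$. The known sufficient budget for error $\delta$ is $O(d\log(M/\delta)/(p\epsilon^2))$. We give a judge that replaces the factor $d$ by $\min\{s,N+1/\delta\}$, where $s$ is the star number at a scale proportional to $\epsilon$. At constant confidence, no structural dimension is needed at all. A refined form of the bound is minimax optimal up to universal constants, jointly in star number, list size, class size, coverage, accuracy and confidence, for $s<M\le 2^s$. We also determine the optimal budget under the eluder assumption: for $d^2\le M\le2^d$, it has order $\min\{d,N+1/\delta\}\log(M/\delta)/(p\epsilon^2)$.

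## 1 Introduction

Pure exploration asks a learner to spend a budget of observations on making one good final decision. Classical formulations let the learner query any action as often as it likes. In a generate-and-judge system, a generator decides which actions are available, and a promising action may never be offered again.

Anonymous (2026) formalized this setting with a finite reward class $\mathcal F$ and offline data from related contexts. Their judge selects optimistically and recommends pessimistically. Their main result, Theorem 3.1, bounds its error by

$$(M+1)\exp\left(-\frac{pT\epsilon^2}{128\max\{1,d\}}\right), \tag{1}$$

where $M=|\mathcal F|$, $p$ is the generator's coverage, and $d$ is the eluder dimension at scale $\epsilon/2$. Their lower bounds show that the factor $d$ is necessary when lists are long ($N>d$) or the target error is tiny ($\delta\lesssim d^{-5}$). Their upper and lower budget bounds also differ by $\log d$ at constant confidence.

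This leaves open the case of a rich class, short lists and moderate confidence. There $d$ can be of order $M$, and (1) asks for a budget proportional to the number of models.

In this paper we separate the cost of *executing* good actions from the cost of *recognizing* one of them afterwards. The list size caps the first cost, and the inverse error probability caps the second.

**Contributions.**

- We develop a judge whose sufficient budget is $O(\min\{s,N+1/\delta\}\log(M/\delta)/(p\epsilon^2))$, with sharper logarithms given in Theorem 3.1. For constant $N$ and $\delta$, this is logarithmic in $M$ for every class. The earlier judge can need $M$ rounds.
- We prove a lower bound that matches the sharper budget, including its logarithms, even when any action may be recommended (Theorem 4.1).
- We determine the optimal budget under the eluder assumption for $d^2\le M\le2^d$. We also close the logarithmic gap of Anonymous (2026) at $M=d+1$ (Corollary 4.3).

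**Related Work.** Our model is that of Anonymous (2026), which is the closest work. Contextual bandit algorithms based on online regression have regret $O(\sqrt{NT\log M})$ without any dimension (Foster & Rakhlin, 2020), and we follow them in exploring around an online predictor. Comparing that regret with $pT\epsilon$ gives a budget proportional to $1/p^2$, however, and does not reveal which executed action is good. Dughmi et al. (2026) study a different generate-and-verify problem, in which an exact verifier recognizes a good candidate.

The star number is due to Hanneke & Yang (2015). Its scale-sensitive version is due to Foster et al. (2021a), and Li et al. (2022) compare it with the eluder dimension. The bounds of Foster et al. (2021a;b) are quadratic in the scale-sensitive star number. We use the standard probabilistic deletion method to keep the dependence linear. Brukhim et al. (2023) use a related Turán argument for another dimension. Our terminal rule borrows the principle of abstaining on disagreement from selective classification (El-Yaniv & Wiener, 2010).

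The factor $N\log(M/N)$ is known from bandits with expert advice (Kale, 2014). Our exploration lower bound adapts the block construction of Ito (2024) and the rule of Chase et al. (2025) that refreshes a block only after it is queried. We modify their construction to have small eluder dimension. Our recommendation lower bounds use random coding in the style of Wyner (1975) and the two-candidate class of Anonymous (2026, Appendix D).

## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$, and let $\Delta(A)$ be the set of distributions on $A$. Logarithms are natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

The learner has a class $\mathcal F$ of $M$ functions $f:\mathcal X\times\mathcal A\to[0,1]$, a target context $x_0$, and offline observations $(x_i,a_i,Y_i)_{i\le n_0}$. The class is fixed before these data are drawn. We abbreviate $f(x_0,a)$ to $f(a)$.

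In round $t$, the generator draws a list $A_t\in\mathcal A^N$ from a distribution that may depend on the history $\mathcal H_{t-1}$. The judge executes $W_t\in A_t$ and observes $R_t$. After $T$ rounds it recommends $\widehat a_T\in\{W_1,\dots,W_T\}$.

**Assumption 2.1 (Realizability).** *For some $f^\star\in\mathcal F$, every offline or online reward equals the value of $f^\star$ at its input plus noise. Given all earlier information and the input, the noise has mean zero and is 1-sub-Gaussian.*

Write $\mu^\star=\sup_a f^\star(a)$ and $G_\epsilon=\{a:f^\star(a)\ge\mu^\star-\epsilon\}$, where $\epsilon\in(0,1)$.

**Assumption 2.2 (Coverage).** *There is $p>0$ such that $\mathbb P(A_t\cap G_{\epsilon/2}\ne\emptyset\mid\mathcal H_{t-1})\ge p$ for all $t$.*

In the notation of Anonymous (2026), $p=1-\beta(\epsilon/2,x_0)$. The goal is to minimize $\mathbb P(\widehat a_T\notin G_\epsilon)$.

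## 3 A Judge with Optimal Budget

The judge maintains one weighted predictor and spends part of its budget testing that predictor on the current list. At the end, the best-fitting models remove doubtful actions from a pool of high-scoring ones. Throughout, $\alpha=\epsilon/12$.

### 3.1 Proposed Algorithm

**Weighting the function class.** Let $S_t(f)$ be the squared loss of $f$ on the offline data and the first $t$ online rounds. We use exponential weights and their mean prediction,

$$w_t(f)\propto e^{-S_{t-1}(f)/4},\qquad \bar f_t=\sum_f w_t(f)f .$$

The models that dispute this prediction on the current list form the set

$$\mathcal B_t=\Big\{f\in\mathcal F:\max_{a\in A_t}|f(a)-\bar f_t(a)|>2\alpha\Big\}.$$

**Randomized action selection.** The judge uses each of three rules with probability $1/3$.

1. *Greedy.* Execute a maximizer of $\bar f_t$ on $A_t$.
2. *Design.* Draw the action from a solution $\lambda_t$ of the linear program
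$$\max_{\lambda\in\Delta(A_t)}\ \min_{f\in\mathcal B_t}\ \mathbb E_{a\sim\lambda,\,g\sim w_t}\,(f(a)-g(a))^2. \tag{2}$$
 If $\mathcal B_t$ is empty, $\lambda_t$ is arbitrary.
3. *Challenge.* Draw $f\sim w_t$ and execute a maximizer of $|f-\bar f_t|$ on $A_t$.

The design rule helps the true model gain weight whenever it disputes the prediction. The challenge rule speeds this up once that weight is large, which is what sharpens the logarithm.

**Terminal recommendation.** Give round $t$ the score $y_t=\bar f_t(W_t)$. For a pool size $n$, let $I_0$ consist of the $n$ rounds with the highest scores. A model $f$ *vetoes* round $t$ if $f(W_t)<y_t-3\alpha$.

Order the models as $g_1,\dots,g_M$ by increasing $S_T$, and define

$$I_j=\{t\in I_0:\text{none of }g_1,\dots,g_j\text{ vetoes }t\},\qquad J=\max\{0\le j\le M:|I_j|\ge n/4\}. \tag{3}$$

The judge recommends $W_t$ for a uniformly random $t\in I_J$. Thus it consults as many models as it can while keeping a quarter of the pool. Ties are broken by any fixed rule.

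> **Algorithm 1: Judge with ordered vetoes**
>
> **Input:** offline data, class $\mathcal F$, accuracy $\epsilon$, budget $T$, pool size $n$.
>
> For $t=1,\dots,T$: receive $A_t$, select $W_t$ by a uniformly chosen rule among the three above, record $y_t$, and observe $R_t$.
>
> **Output:** $W_t$, with $t$ uniform on the set $I_J$ in (3).

Action selection does not use $p$, $T$, $\delta$ or any dimension. Only the terminal rule uses $n$.

### 3.2 Main Result

**Star number and eluder dimension.** The star number $s_{\mathcal F}(\alpha)$ is the largest $m$ for which there are $f_0,\dots,f_m\in\mathcal F$ and actions $a_1,\dots,a_m$ with

$$|f_i(a_i)-f_0(a_i)|>\alpha,\qquad\sum_{j\ne i}(f_i(a_j)-f_0(a_j))^2\le\alpha^2\qquad(i\in[m]).$$

The eluder dimension $d_{\mathcal F}(\alpha)$ is defined in the same way, except that each position may use its own pair of functions and the sum runs only over $j<i$. Hence $s_{\mathcal F}(\alpha)\le\min\{d_{\mathcal F}(\alpha),M-1\}$.

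The offline data enter through an effective class size,

$$M_{\rm off}=\mathbb E\big[1/w_1(f^\star)\big]\le M .$$

**Theorem 3.1 (Fixed-Budget Guarantee).** *Suppose Assumptions 2.1 and 2.2 hold. Let $s$ be an integer with $\max\{1,s_{\mathcal F}(\epsilon/12)\}\le s\le M$, and put $k=\min\{s,N\}$. For any integer $1\le n\le pT/8$, with $z=n\epsilon^2/144$, Algorithm 1 satisfies*

$$\mathbb P(\widehat a_T\notin G_\epsilon)\le\Big(2+\frac{M_{\rm off}}k\Big)e^{-z/(432k)}+\frac{256}{z}\log\Big(1+\frac{24M_{\rm off}}{z}\,e^{-z/(512s)}\Big). \tag{4}$$

*For $\delta\in(0,1/2]$, put $K=\min\{s,1/\delta\}$ and*

$$\Psi(s)=k\log\frac{M}{k\delta}+K\log\frac{eM}{K^2\delta}\ \lesssim\ \min\Big\{s,N+\frac1\delta\Big\}\log\frac M\delta. \tag{5}$$

*With $n=\lfloor pT/8\rfloor$, the error is at most $\delta$ whenever $T\ge C\Psi(s)/(p\epsilon^2)$, where $C$ is universal. The same holds for a choice of $n$ that depends on $\delta$ but not on $p$.*

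The first term of (4) pays for exploration, and the second pays for recommendation. The proof is in Appendix A. The theorem improves on (1) in three ways.

First, it needs no dimension. Taking $s=M$ gives the budget $O((N+1/\delta)\log(M/\delta)/(p\epsilon^2))$ for every finite class.

Second, it implies the error bound $CM\exp(-cpT\epsilon^2/s)$ for universal $c,C>0$. The star number can be arbitrarily smaller than the eluder dimension. For $M$ binary threshold functions, $s\le2$ and $d\ge M-1$.

Third, it measures offline information model by model. For deterministic offline inputs,

$$M_{\rm off}\le\sum_{g\in\mathcal F}\exp\Big(-\frac18\sum_{i\le n_0}\big(g(x_i,a_i)-f^\star(x_i,a_i)\big)^2\Big). \tag{6}$$

A different algorithm is needed for the first improvement. Let $\epsilon\le1/8$, $f_0(b)=1/2$ and $f_0(a_i)=1/2-2\epsilon$ for $i<M$. Let $f_i$ differ from $f_0$ only in that $f_i(a_i)=1/2+2\epsilon$. Suppose $f_0$ is true and round $t<M$ offers $(a_t,b)$, so that $p=1$. Before round $t$, the models $f_t$ and $f_0$ agree on every observed input. As long as it retains the truth, the optimistic judge therefore executes $a_t$, and it fails at every budget $T<M$. Algorithm 1 needs $O(\log M/\epsilon^2)$ rounds at constant confidence.

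Our constants are larger than those in (1), and we measure dimension at scale $\epsilon/12$ instead of $\epsilon/2$. Thus (1) can be the smaller bound on a particular class. Both bounds are known in advance, with $M$ in place of $M_{\rm off}$, so the learner can run whichever judge has the better one.

## 4 Lower Bound

The proofs for this section are in Appendix B. Fix integers $N\ge2$ and $1\le d<M\le2^d$, and fix $0<\epsilon\le1/8$, $0<p\le1$ and $0<\delta\le1/128$.

We consider instances with at most $M$ models, lists of size $N$, and coverage at least $p$. The *optimal budget* of a family of instances is the least $T$ at which some algorithm has error at most $\delta$ on all of them. Every result below holds both for executed-only recommendations and for recommendations from all of $\mathcal A$.

### 4.1 The Minimax Budget

**Theorem 4.1.** *The optimal budget over instances with $s_{\mathcal F}(\epsilon/12)\le d$ has order*

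$$\frac{\Psi(d)}{p\epsilon^2}=\frac1{p\epsilon^2}\Big(k\log\frac M{k\delta}+K\log\frac{eM}{K^2\delta}\Big),\qquad k=\min\{d,N\},\quad K=\min\{d,1/\delta\}.$$

Both terms of $\Psi$ are therefore necessary, together with their logarithms. In particular, the polynomial dependence on $1/\delta$ cannot be avoided until $1/\delta$ reaches the dimension. The usual way of boosting confidence, by testing a few finalists repeatedly, is unavailable because the generator need not offer them again.

### 4.2 The Optimal Budget under an Eluder Assumption

**Theorem 4.2.** *Consider instances whose eluder dimension is at most $d$ at every scale. Their optimal budget has order $\Psi(d)/(p\epsilon^2)$ if $M\ge K\log^3d$ or $N\ge d$. In the remaining cases it is smaller than this by a factor of at most $O(\log\log(d+2))$.*

We do not know whether that last factor can be removed. It does not affect the following consequence, which uses exactly the dimension assumption of Anonymous (2026).

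**Corollary 4.3.** *The optimal budget over instances with $d_{\mathcal F}(\epsilon/2)\le d$ has order*

$$\frac{\min\{d,N+1/\delta\}\log(M/\delta)}{p\epsilon^2}\quad\text{if }M\ge d^2,\qquad\qquad\frac{d\log(1/\delta)}{p\epsilon^2}\quad\text{if }M=d+1\le N.$$

The second case is the family in their Theorem 4.2, for which their upper bound has order $d\log(d/\delta)/(p\epsilon^2)$.

## A Proof of the Main Result

Write

$$X_t=\frac1{w_t(f^\star)}=\sum_g e^{-(S_{t-1}(g)-S_{t-1}(f^\star))/4}.$$

Consider an observation with noise $\xi$ at an input where $g-f^\star=u$. It adds $u^2-2\xi u$ to the loss difference between $g$ and $f^\star$. Given the input and the past, sub-Gaussianity and $|u|\le1$ give

$$\mathbb E\,e^{-(u^2-2\xi u)/4}\le e^{-u^2/8}\le1-u^2/9. \tag{7}$$

Applying (7) to the offline observations proves $M_{\rm off}\le M$ and (6). Until Section A.4 we condition on the offline data, so that $X_1$ is fixed.

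### A.1 Two Consequences of a Bounded Star Number

**Lemma A.1.** *Let $w\in\Delta(\mathcal F)$ have mean $\bar f$. Let $\nu$ be a finitely supported distribution on pairs $(f,a)$ with $|f(a)-\bar f(a)|>2\alpha$. If $(f,a),(f',a')\sim\nu$ and $g\sim w$ are independent, then*

$$V:=\mathbb E\,(f(a')-g(a'))^2\ge\frac{\alpha^2}{4s}.$$

*If $w$ is a point mass, it suffices that $|f(a)-\bar f(a)|>\alpha$.*

*Proof.* By the bias–variance decomposition, $\mathbb E(g(a')-\bar f(a'))^2\le V$. Draw $g\sim w$ and $2s$ pairs $(f_i,a_i)\sim\nu$ independently, and set

$$\Gamma_i=(g(a_i)-\bar f(a_i))^2+\sum_{j\ne i}(f_i(a_j)-g(a_j))^2 .$$

Then $\mathbb E\Gamma_i\le2sV$. Under either hypothesis, $\Gamma_i\le\alpha^2$ implies $|f_i(a_i)-g(a_i)|>\alpha$. The indices with $\Gamma_i\le\alpha^2$ therefore form a star centered at $g$, and there are at most $s$ of them. Hence $\sum_i\Gamma_i\ge s\alpha^2$ always. Taking expectations gives $4s^2V\ge s\alpha^2$. □

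Define

$$D(g)=\sum_{t\le T}(g(W_t)-f^\star(W_t))^2,\qquad E(g)=\{t\le T:|g(W_t)-f^\star(W_t)|>\alpha\}.$$

Note that $|E(g)|\le D(g)/\alpha^2$.

**Lemma A.2.** *The following hold on every sample path.*

*(a) If $\mathcal B_t\neq\emptyset$, the value of (2) is at least $\alpha^2/(4k)$.*

*(b) For every $b\ge0$, we have $\big|\bigcup_{g:D(g)\le b}E(g)\big|\le4sb/\alpha^2$.*

*Proof.* (a) The uniform distribution on $A_t$ attains at least $4\alpha^2/N$. Next, take any distribution on $\mathcal B_t$ and pair each $f$ with an action witnessing its membership. By Lemma A.1, the law of that action attains average payoff at least $\alpha^2/(4s)$ against this distribution. The finite minimax theorem shows that the value is at least $\alpha^2/(4s)$.

(b) Suppose the union has $m\ge1$ elements. For each element $t$, choose $f_t$ with $D(f_t)\le b$ and $t\in E(f_t)$. Apply Lemma A.1 with $w$ concentrated on $f^\star$ and with the pair $(f_t,W_t)$ for a uniform such $t$. This gives $\alpha^2/(4s)\le V\le b/m$. □

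### A.2 The Count of Inaccurate Rounds

Call round $t$ *inaccurate* if $f^\star\in\mathcal B_t$. Let $B_t$ be the number of inaccurate rounds up to time $t$.

**Lemma A.3.** *We have $\mathbb P(B_T>n/4)\le(1+X_1/k)\,e^{-z/(432k)}$.*

*Proof.* Condition on the past and on $A_t$, which determine whether round $t$ is inaccurate. By (7),

$$\mathbb E X_{t+1}\le X_t(1-v_t/9),\qquad v_t=\mathbb E_{W_t}\sum_g w_t(g)\big(g(W_t)-f^\star(W_t)\big)^2 .$$

Suppose the round is inaccurate. By Lemma A.2(a), the design rule contributes at least $\alpha^2/(12k)$ to $v_t$. With probability $1/(3X_t)$, the challenge rule is used and draws $f^\star$. In that case the inner sum is at least $(\bar f_t(W_t)-f^\star(W_t))^2>4\alpha^2$. Therefore

$$v_t\ge\frac{\alpha^2}{12k}+\frac{4\alpha^2}{3X_t}\ge\frac{\alpha^2}{12k}\cdot\frac{X_t+k}{X_t},$$

and so

$$\mathbb E[X_{t+1}+k]\le(X_t+k)\Big(1-\frac{\alpha^2}{108k}\Big).$$

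On accurate rounds, $\mathbb EX_{t+1}\le X_t$. Thus $(X_{t+1}+k)\exp(\alpha^2B_t/(108k))$ is a supermartingale starting at $X_1+k$. Since $X_{T+1}+k\ge k$, Markov's inequality finishes the proof. □

**Lemma A.4.** *Let $\mathcal G$ be the event that $B_T\le n/4$ and $y_t\ge\mu^\star-\epsilon/2-2\alpha$ for all $t\in I_0$. Then $\mathbb P(\mathcal G^c)\le(2+X_1/k)\,e^{-z/(432k)}$.*

*Proof.* Let $C_T$ count the rounds in which $A_t$ meets $G_{\epsilon/2}$ and the greedy rule is used. Each round is counted with conditional probability at least $p/3$, so $\mathbb E2^{-C_T}\le e^{-pT/6}$. Hence

$$\mathbb P(C_T<pT/6)\le e^{-(1-\log2)pT/6}\le e^{-n/3}\le e^{-z/(432k)}.$$

If $C_T\ge pT/6\ge4n/3$ and $B_T\le n/4$, then at least $n$ counted rounds are accurate. Each of them has $y_t=\max_{A_t}\bar f_t\ge\mu^\star-\epsilon/2-2\alpha$. The $n$ highest scores then satisfy the same bound. Now apply Lemma A.3. □

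### A.3 The Error of Ordered Vetoes

**Lemma A.5.** *Put $\Xi=(24X_1/z)\,e^{-z/(512s)}$. Then*

$$\mathbb P(\mathcal G,\ \widehat a_T\notin G_\epsilon)\le\frac{256}z\log(1+\Xi).$$

*Proof.* Let $\phi$ be the fraction of $t\in I_J$ with $W_t\notin G_\epsilon$. We must bound $\mathbb E[\phi\mathbf 1_{\mathcal G}]$. Fix $u\in[0,1)$ and put

$$b_1=\frac{uz}4,\qquad b_2=\frac z{16s},\qquad b=\max\{b_1,b_2\}.$$

The first two steps take place on the event $\mathcal G\cap\{\phi>u\}$.

**Every consulted model is far from the truth.** Let $i\le J$ and $t\in I_J\setminus E(g_i)$. Then

$$f^\star(W_t)\ge g_i(W_t)-\alpha\ge y_t-4\alpha\ge\mu^\star-\epsilon/2-6\alpha=\mu^\star-\epsilon.$$

Thus $\phi\le|E(g_i)|/|I_J|\le4D(g_i)/z$, which gives $D(g_i)>b_1$. In particular, $f^\star$ is not among $g_1,\dots,g_J$. It follows that $J<M$ and that $S_T(g_i)\le S_T(f^\star)$ for all $i\le J+1$.

**Far models account for many vetoes.** By the maximality of $J$, the models $g_1,\dots,g_{J+1}$ together veto more than $3n/4$ rounds. More than $n/2$ of these rounds are accurate. On an accurate round $f^\star(W_t)\ge y_t-2\alpha$, so a veto by $g_i$ implies $t\in E(g_i)$. Hence $\big|\bigcup_{i\le J+1}E(g_i)\big|>n/2$.

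The models in this union with $D(g_i)\le b$ contribute at most $n/4$ rounds. If $b=b_2$, this is Lemma A.2(b). If $b=b_1$, only $g_{J+1}$ can qualify, and it contributes at most $b_1/\alpha^2\le n/4$. The other models contribute more than $n/4$ rounds, so

$$Z_b:=\sum_g D(g)\,\mathbf 1\{S_T(g)\le S_T(f^\star),\ D(g)>b\}>\frac z4 .$$

**Far models rarely fit better than the truth.** For $D>b$ we have $D\le6e^{D/16}\le6e^{D/8-b/16}$. By (7),

$$\mathbb EZ_b\le6e^{-b/16}\,\mathbb E\sum_g e^{-(S_T(g)-S_T(f^\star))/4+D(g)/8}\le6X_1e^{-b/16}.$$

Markov's inequality and $b\ge(b_1+b_2)/2$ give $\mathbb P(\mathcal G,\phi>u)\le\min\{1,\Xi e^{-uz/128}\}$. Since $\min\{1,x\}\le2x/(1+x)$,

$$\mathbb E[\phi\mathbf 1_{\mathcal G}]\le\int_0^\infty\frac{2\Xi e^{-uz/128}}{1+\Xi e^{-uz/128}}\,du=\frac{256}z\log(1+\Xi).\qquad\square$$

### A.4 Proof of Theorem 3.1

Add the bounds of Lemmas A.4 and A.5. The sum is concave in $X_1$, so averaging over the offline data proves (4).

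For the budget, suppose $z\ge2048\Psi(s)$. Since $M/(k\delta)\ge2$, we have $z\ge432k\log(6M/(k\delta))$. The first term of (4) is then at most $(3M/k)e^{-z/(432k)}\le\delta/2$.

For the second term, put $\Lambda=\log(eM/(K^2\delta))$. We have $\Lambda\ge1$ because $K^2\delta\le K\le M$, and we have $z\ge512K\Lambda$.

- If $K=1/\delta$, then $M\delta\ge1$. The term is at most $(256/z)\log(1+M\delta)\le256\Lambda/z\le\delta/2$.
- If $K=s$, the term is at most $6144Me^{-\Lambda}/z^2\le6144\delta/(512^2e)\le\delta/2$.

Thus every integer $n$ between $2048\Psi(s)/\alpha^2$ and $pT/8$ gives error at most $\delta$. When $T\ge C\Psi(s)/(p\epsilon^2)$ for a large universal $C$, both $n=\lfloor pT/8\rfloor$ and $n=\lceil2048\Psi(s)/\alpha^2\rceil$ qualify. The inequality in (5) follows from $k+K\le2\min\{s,N+1/\delta\}$. □

## B Proofs of the Lower Bounds

Algorithms in this appendix may recommend any action, and "error" means the maximum error over the class. Offline data, if present, come from an input at which all models have the same reward distribution.

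Each construction has a set of *points* $x$, two actions $(x,+)$ and $(x,-)$ for each point, and a dummy action with reward zero. Lists are padded to size $N$ by duplicating actions, which changes neither dimension.

An action with mean $1/2+\theta$ returns $1/2+Y$, where $Y\in\{-1,1\}$ has mean $\theta$. This noise is 1-sub-Gaussian by Hoeffding's lemma. The *observation at $x$* is $Y$ multiplied by the sign of the executed action. Let $\mathbb P_0$ be the reference law under which all observations are fair signs, and let $L_f$ be the likelihood ratio of $f$ with respect to $\mathbb P_0$.

### B.1 Reduction to Full Coverage

**Lemma B.1.** *Let $H=\lfloor2pT\rfloor$. Suppose a class and a generator with coverage one force error at least $\eta$ after $H$ rounds. Then the same class, with a generator of coverage $p$, forces error at least $\eta/2$ after $T$ rounds.*

*Proof.* Independently in each round, call the original generator with probability $p$, passing it only the rounds in which it was called. Otherwise offer only dummies. By Markov's inequality, there are at most $H$ calls with probability at least $1/2$. Conditional on this event, an $H$-round algorithm can simulate any $T$-round algorithm by drawing the pattern of calls itself. □

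### B.2 A Random Class with Small Eluder Dimension

Let $d$ exceed a sufficiently large universal constant. Take integers $1\le q\le d/100$ and $2\le m\le e^{d/100}$, and an amplitude $0<\gamma\le1/4$. Put $\tau=\gamma/(3\sqrt q)$. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in the other parameters.

There are $q$ blocks, each with $U=d^{10}$ points and $m$ models. Let $\rho_j(x)=\gamma$ if $x$ is in block $j$, and $\rho_j(x)=\tau$ otherwise. Draw independent fair signs $\sigma_f(x)$. For a model $f$ in block $j$, define

$$f(x,\pm)=\tfrac12\pm\theta_f(x),\qquad\theta_f(x)=\sigma_f(x)\rho_j(x).$$

The weak signals outside a model's own block are what keep the eluder dimension small.

**Lemma B.2.** *With probability $1-o(1)$, both of the following hold.*

*(a) The eluder dimension is at most $d$ at every scale.*

*(b) For all $f\ne g$, the average of $\sigma_f\sigma_g$ over each block is at most $d^{-3}$ in absolute value.*

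*Proof.* By Hoeffding's inequality, (b) fails with probability at most $2q(qm)^2e^{-d^4/2}=o(1)$.

For (a), put $h=\lfloor d/2\rfloor$ and suppose there is an eluder sequence of length $2h$ at some scale. The scale is below $2\gamma$. The points in the sequence are distinct, and so are its witnessing pairs, because a repetition would violate the constraint on earlier positions.

Each of the last $h$ pairs has squared distance below $4\gamma^2$ on the first $h$ points. A disagreement in sign contributes at least $4\tau^2$. Each such pair therefore disagrees in sign on fewer than $9q\le h/4$ of those points.

View these pairs as the $h$ edges of a graph on the models. A spanning forest with $r$ edges satisfies $h\le r^2$, so the graph contains a forest with $\ell=\lceil\sqrt h\rceil$ edges. For a fixed forest and fixed points, the $\ell h$ disagreement indicators are independent fair bits. Their sum is at most $\ell h/4$ with probability at most $e^{-\ell h/8}$. A union bound gives failure probability at most

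$$(qU)^h(qm)^{2\ell}e^{-\ell h/8}\le\exp(11h\log d-\ell d/40)=o(1).\qquad\square$$

### B.3 The Cost of Exploration

**Lemma B.3.** *Suppose also that $8\le q\le N/2$, $m\ge100$ and $H\le q\log m/(80\epsilon^2)$. Then some class of $qm$ models, with eluder dimension at most $d$ at every scale, forces error at least $1/2$ after $H$ rounds of full coverage.*

*Proof.* Take $\gamma=2\epsilon$ and fix signs satisfying Lemma B.2. The generator holds one uniformly random point $x_i$ from each block $i$ and offers all the actions $(x_i,\pm)$. As in Chase et al. (2025), it redraws $x_i$ only after block $i$ is queried. Every list contains an optimal action. Actions outside the true model's block have gap at least $\gamma-\tau>\epsilon$.

At most $q/8$ blocks are queried more than $8H/q$ times, and at most one block contains the recommendation. Hence for some block $j$, the following event $\mathcal E$ has $\mathbb P_0$-probability at least $3/4$: block $j$ is queried at most $8H/q$ times, and the recommendation lies outside it.

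Stop the interaction just before any query that would exceed this count, and compute likelihood ratios for the stopped transcript. Let $f$ be in block $j$. A query at $x$ multiplies the conditional expectation of $L_f^2$ by $1+\theta_f(x)^2$. The product of these factors is bounded on every path, which gives

$$\mathbb E_0L_f^2\le\exp(8H\gamma^2/q+H\tau^2)\le\sqrt m.$$

For distinct $f,g$ in block $j$, consider the process

$$Q=L_fL_g\prod_{i=1}^q\big(1+\theta_f(x_i)\theta_g(x_i)\big).$$

A query at $x_i$ multiplies $L_fL_g$, in conditional expectation, by exactly the $i$th factor of the product. That factor is then replaced by a fresh one, whose mean is at most $1+\gamma^2d^{-3}$ by Lemma B.2(b). Including the $q$ initial draws,

$$\mathbb E_0Q\le(1+\gamma^2d^{-3})^{H+q}\le e^{1/d}.$$

The product is always at least $1-\gamma^2-q\tau^2\ge0.93$, so $\mathbb E_0L_fL_g\le1.1$.

The uniform mixture over block $j$ therefore has $\chi^2$-divergence at most $m^{-1/2}+0.1\le0.2$ from $\mathbb P_0$. Its total variation distance is at most $\sqrt{0.2}/2<1/4$. Under this mixture, $\mathcal E$ has probability at least $1/2$ and implies failure. □

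### B.4 The Cost of Recommendation

Call an action *low for $f$* if it lies in the block of $f$ and has mean $1/2-\gamma$ under $f$. Define

$$\Phi=\min_a\ \frac1m\sum_{f:\ a\text{ is low for }f}L_f,$$

where $a$ ranges over the non-dummy actions. By change of measure, under the uniform prior every recommendation is low or dummy with probability at least $\mathbb E_0\Phi/q$.

**Lemma B.4.** *Suppose $\gamma\le1/8$ and $m\ge\frac12\log^3d$. Observe each block $n_1=\lfloor\log m/(10\gamma^2)\rfloor$ times, cycling through its points. Then $\Phi\ge1/16$ with probability $1-o(1)$, jointly over the signs and observations drawn from $\mathbb P_0$.*

*Proof.* Let $n_x$ and $\Sigma_x$ be the number and the sum of the observations at $x$. For $f$ in block $j$,

$$L_f=Z_j\prod_x\big(1+\sigma_f(x)\kappa_j(x)\big),\qquad\kappa_j(x)=\tanh\big(\Sigma_x\operatorname{artanh}\rho_j(x)\big),$$

where $Z_j$ is the average of $L_f$ over the signs. Note that $\kappa_j(x)^2\le2\rho_j(x)^2\Sigma_x^2$.

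**Typical observations.** Since $n_x\le1+n_1/U$, we have

$$n_x\rho_j(x)^2\le\tfrac1{16},\qquad\sum_xn_x\rho_j(x)^2\le\tfrac19\log m,\qquad\sum_xn_x(n_x-1)\rho_j(x)^4\le d^{-8}.$$

Under $\mathbb P_0$, the variables $\Sigma_x^2$ are independent, with mean $n_x$ and variance $2n_x(n_x-1)$. Also $\mathbb E_0Z_j=1$. Using $\binom n{2i}\le\binom n2^i/i!$, we get

$$\mathbb E_0Z_j^2=\prod_x\frac{(1+\rho_j(x)^2)^{n_x}+(1-\rho_j(x)^2)^{n_x}}2\le e^{d^{-8}/2}.$$

Apply Chebyshev's inequality to $Z_j$, to each $\rho_j(x)^2\Sigma_x^2$, and to the sum of the latter over $x$. With probability $1-O(qd^{-8})$, every $j$ satisfies

$$Z_j\ge\tfrac12,\qquad\max_x|\kappa_j(x)|\le\tfrac12,\qquad\sum_x\kappa_j(x)^2\le\tfrac12\log m.$$

**Concentration over the signs.** Fix such observations, which are independent of the signs, and fix an action $a$ in block $j$. For $f$ in that block, the variables $V_f=\mathbf 1\{a\text{ is low for }f\}L_f/Z_j$ are independent and nonnegative. Their means are at least $1/4$, and their second moments are at most $\prod_x(1+\kappa_j(x)^2)\le\sqrt m$.

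Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\mathbb P\Big(\sum_fV_f<\frac m8\Big)\le\exp\Big(-\frac{(m/8)^2}{2m^{3/2}}\Big)=e^{-\sqrt m/128}.$$

There are at most $d^{11}$ actions, and $d^{11}e^{-\sqrt m/128}=o(1)$. □

**Lemma B.5.** *Let $H\le q\log m/(80\epsilon^2)$. The following errors can be forced after $H$ rounds of full coverage, using $qm$ models and two candidates per round.*

*(a) If $m\ge\frac12\log^3d$, error at least $1/(32q)$, with eluder dimension at most $d$ at every scale.*

*(b) If $m_0\le m\le d/2$, where $m_0$ is universal, error at least $1/(1000q)$, with $s_{\mathcal F}(\epsilon/12)\le d$.*

*Proof.* In both parts we use $\gamma\le3\epsilon/4$, so that $H\le qn_1/8$.

(a) Choose $\gamma$ with $\gamma-\tau=\epsilon/2$. The better action of any pair $(x,\pm)$ has gap at most $\epsilon/2$, while low actions have gap $2\gamma>\epsilon$. Offer pairs in the fixed order of Lemma B.4, and grant the learner all $qn_1$ observations. By Lemmas B.2 and B.4, some choice of signs satisfies both the dimension bound and $\mathbb P_0(\Phi\ge1/16)\ge1/2$. The error is then at least $\mathbb E_0\Phi/q\ge1/(32q)$.

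(b) **One block.** Take $\gamma=\epsilon/2$. Apply Lemma B.4 with a single block and with $m$ in place of $d$. Writing $\Phi_i$ for the value of $\Phi$ after $i$ observations, we obtain signs with $\mathbb P_0(\Phi_{n_1}\ge1/16)\ge1/2$.

As a minimum of nonnegative martingales, $\Phi_i$ is a nonnegative supermartingale. Thus $\Phi_0\ge1/32$. Each likelihood factor is at least $1/2$, so $\Phi_{i+1}\ge\Phi_i/2$. By optional stopping, the probability that the process falls below $1/64$ and still ends at $1/16$ or more is at most $1/4$. It therefore stays at or above $1/64$ with probability at least $1/4$.

**Many blocks.** Take $q$ copies of this block, and give each model mean $1/2$ outside its own block. Every pair contains an $\epsilon/2$-optimal action. The generator visits the blocks in turn. It leaves a block after $n_1$ observations, or as soon as that block's process falls below $1/64$. After the last block it repeats an arbitrary pair.

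Under $\mathbb P_0$, the expected fraction of blocks that last $n_1$ rounds is at least $1/4$. That fraction is therefore at least $1/8$ with probability at least $1/7$. On this event the visits last at least $H$ rounds, and $\Phi\ge1/128$ at time $H$. So the recommendation is low or dummy with probability at least $1/(896q)$.

Now keep the generator fixed and decrease every low mean by a sufficiently small positive amount. Low actions then have gap greater than $\epsilon$, and coverage is unchanged. The change in total variation over $H$ rounds is arbitrarily small, uniformly over algorithms. The error is therefore at least $1/(1000q)$.

**Star number.** Consider a star whose center is in block $j$. A model in block $j'\ne j$ differs from the center by at least $\epsilon/2$ on every action in blocks $j$ and $j'$, and agrees with it elsewhere. The star thus contains at most one model from each other block, so its size is at most $m+q\le d$. □

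### B.5 The Cost of High Confidence

**Lemma B.6.** *For every $q\ge2$ and $H\ge0$, some class of $q$ models with eluder dimension at most $q$ at every scale forces error at least*

$$\frac1{2q}\exp\big(-24-96H\epsilon^2/q\big)$$

*after $H$ rounds of full coverage with two candidates.*

*Proof.* We use the class of Anonymous (2026, Appendix D), rescaled and with a different generator. The points are $[q]$. Put $f_i(x,\pm)=1/2\pm\epsilon$ if $x=i$, and $f_i(x,\pm)=1/2\mp\epsilon$ otherwise. Each pair contains an optimal action. A point cannot repeat in an eluder sequence, so the dimension is at most $q$.

Let $\Sigma_x$ be the current sum of the observations at $x$. Put $b=1+4H\epsilon^2/q$ and $n_2=\lfloor b/\epsilon^2\rfloor$, so that $qn_2/2\ge H$. The generator offers the pair at the first point with $\epsilon|\Sigma_x|<3b$, or at point $1$ if there is none.

Draw each point's observations in advance. Over the first $n_2$ of them, the drift of $\epsilon\Sigma_x$ is at most $b$ in absolute value. By Kolmogorov's inequality, $\epsilon|\Sigma_x|$ reaches $3b$ during these observations with probability at most $\epsilon^2n_2/(4b^2)\le1/4$. With probability at least $1/2$, at least half of the points do not reach it. An eligible point then exists in each of the $H$ rounds, so every point ends with $\epsilon|\Sigma_x|\le4b$.

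Under the uniform prior, the posterior of $f_i$ is proportional to $\exp(2\Sigma_i\operatorname{artanh}\epsilon)$, and $2\operatorname{artanh}\epsilon\le3\epsilon$. On the event above, every model has posterior at least $e^{-24b}/q$. Every action fails under some model, so the error is at least $e^{-24b}/(2q)$. □

### B.6 Proofs of the Results in Section 4

*Proof of Theorems 4.1 and 4.2.* Theorem 3.1 with $s=d$ gives the upper bounds. For the lower bounds, suppose budget $T$ achieves error at most $\delta$, and put $\zeta=pT\epsilon^2$. We apply each construction through Lemma B.1, which halves its error and has $H\epsilon^2\le2\zeta$. Write $\Psi(d)$ as the sum of

$$\Psi_1=k\log\frac1\delta,\qquad\Psi_2=K\log\frac e{K\delta},\qquad\Psi_3=k\log\frac Mk,\qquad\Psi_4=K\log\frac MK .$$

We show that $\zeta\gtrsim\Psi_i$ for each $i$.

**First term.** We use Theorems 4.1 and 4.2 of Anonymous (2026). For $1\le d'<N$ and $\epsilon\le1/8$, they construct $d'+1$ models that differ on only $d'$ actions, and a generator of coverage $p$. On these, every algorithm has error at least $\frac14e^{-8\zeta/d'}$. The eluder dimension of that class is at most $d'$ at every scale. Taking $d'=\min\{d,N-1\}\ge k/2$ gives $\zeta\gtrsim\Psi_1$.

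**Second term.** Put $c_1=e^{-24}/4$ and $q=\lfloor c_1K/e\rfloor$. If $q\ge2$, Lemma B.6 gives

$$\zeta\ge\frac q{192}\log\frac{c_1}{q\delta}\gtrsim\Psi_2.$$

Otherwise $K$ is bounded, and $\Psi_2\lesssim\Psi_1$.

If $d$ is bounded by a universal constant, so are $\Psi_3$ and $\Psi_4$, and the proof is complete. Assume from now on that $d$ is large. For $x\ge1$, put $m(x)=\lfloor\min\{M/x,e^{d/100}\}\rfloor$. Since $M\le2^d$, we have $\log m(x)\gtrsim\log(M/x)$ whenever $M/x\ge2$.

In each application below, $qm\le M$ and the forced error exceeds $\delta$. The condition $H\le q\log m/(80\epsilon^2)$ must therefore fail, which gives $\zeta\gtrsim q\log m$.

**Third term.**

- If $k<800$, use Lemma B.5(a) with $q=1$ and $m=m(1)$. The forced error is $1/64$.
- If $k\ge800$ and $M/k\ge100$, use Lemma B.3 with $q=\lfloor k/100\rfloor$ and $m=m(k)$. The forced error is $1/4$.
- If $M/k<100$, then $\Psi_3\lesssim\Psi_1$.

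**Fourth term.**

- If $M/K\ge\log^3d$, use Lemma B.5(a) with $q=\max\{1,\lfloor K/128\rfloor\}$ and $m=m(K)$. The forced error is $1/(64q)>\delta$.
- If $M/K<m_0$, then $\Psi_4\lesssim\Psi_2$.
- Otherwise $K>d/\log^3d$ is large. Use Lemma B.5(b) with $q=\lfloor K/4000\rfloor$ and $m=m(K)$. The forced error is $1/(2000q)>\delta$.

This proves Theorem 4.1. Only the very last case uses a class without the eluder bound, and in that case $\Psi_4\le3\Psi_2\log\log d$. If $N\ge d$, that case is not needed, because $\Psi_4\le d\log(eM/d)\le\Psi_1+\Psi_3$. This proves Theorem 4.2. □

*Proof of Corollary 4.3.* Suppose $M\ge d^2$. For the upper bound, take the better of (1) and Theorem 3.1 with $s=M$. For the lower bound, either $d$ is bounded or $M\ge K\log^3d$, so Theorem 4.2 gives order $\Psi(d)/(p\epsilon^2)$. Moreover,

$$\frac M{k\delta}\ge\Big(\frac M\delta\Big)^{1/2},\qquad\frac M{K^2\delta}\ge\max\Big\{\sqrt M,\frac1\delta\Big\}\ge\Big(\frac M\delta\Big)^{1/3},\qquad k+K\ge\min\Big\{d,N+\frac1\delta\Big\}.$$

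Hence $\Psi(d)\gtrsim\min\{d,N+1/\delta\}\log(M/\delta)$.

Now suppose $M=d+1\le N$. Every class of this size has star number at most $d$, so Theorem 3.1 applies with $s=d$. Since $K\log(eM/K)\le M$, we have $\Psi(d)\asymp d\log(1/\delta)$. Theorem 4.2 gives the matching lower bound. □
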